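\documentclass{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\Out}{\mu_{\nsim}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tor}[1]{\|#1\|_{\mathbb{T}}}

\title{Community information in the mean firing rates\\ of large neuronal networks at exponential precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the network of $n$ spiking neurons with $k$ communities introduced by Coelho, Figueiredo, Iacobelli, Ost and Pinto, with fixed edge probabilities in $(0,1)$, in the regime where all mean firing rates have the same limit. We ask what the rates reveal about the communities when they are known up to a Gaussian noise of size $\varepsilon$. Let $nh_a$ be the entropy of the weights entering a neuron of community $a$, and let $h_*=\min_a h_a$. If every intra-community intensity is an irrational multiple of the inter-community one, we prove that:
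(i) for $c<h_*$ and throughout the range $e^{-cn}\le\varepsilon\ll n^{-1/2}$, the information per neuron converges to one explicit constant, which is zero when the communities have the same input variance;
(ii) if $h_*$ is attained by a single community, this community can be recovered exactly for $\varepsilon=e^{-cn}$ and any $c>h_*$, so the constant $h_*$ in (i) is optimal.
An explicit network with two communities passes from vanishing information per neuron to exact recovery at $c=h_*$. Irrationality cannot be dropped from (i): with equal input variances and distinct intra- and inter-community mean weights, one rational ratio makes the information per neuron positive already for $\varepsilon\ll n^{-1}$. When several communities attain $h_*$, we prove (i) but no matching recovery result.
\end{abstract}

\section{Introduction}

\subsection{Model and problem statement}

Coelho, Figueiredo, Iacobelli, Ost and Pinto \cite{CFIOP} study a neuron-firing model with communities (NFC). A population of $n$ neurons is split into communities $C_1,\dots,C_k$ and wired by a directed stochastic block model. Each edge has a random sign and an intensity, which is $\mu_a$ inside $C_a$ and $\Out$ between communities. At each time step, a neuron fires with probability $\lambda$ plus $n^{-1}$ times the weighted sum of the spikes it has just received. If $B$ is the matrix of these scaled weights, the vector of stationary firing rates is
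\[
m=\lambda(I_n-B)^{-1}\one_n .
\]

Theorem 3.1 of \cite{CFIOP} approximates $m$, with an error of order $\sqrt{\log(n)/n}$, by a vector that is constant on each community. When all neurons have the same expected total input, these constants share one value $m_*$. The approximation is then useless for locating the communities, and \cite{CFIOP} turns to covariances.

However, $m$ is not constant. It is a function of the whole network, and the communities enter its expansion in powers of $B$. One could therefore hope that a sharper version of that theorem would identify them from first order statistics alone.

{\it Problem statement.} Suppose that all firing rates have the same limit. To what precision must $m$ be known in order to learn something about the communities, and to what precision in order to recover them?

\subsection{Overview of the main results}

Let $\sigma$ be the vector of community labels, uniformly distributed given the community sizes. We observe $Y=m+\varepsilon Z'$, where $Z'$ is a standard Gaussian vector, and we measure what is learned by the mutual information $\MI(\sigma;Y)$. Throughout, the edge probabilities lie in $(0,1)$ and the limiting rates coincide. Two parameters of $C_a$ matter. The first is the limiting variance $\tau_a^2$ of $\sqrt n(m_i-m_*)$ for $i\in C_a$. The second is the entropy $nh_a$ of the weights entering one of its neurons. Put $h_*=\min_a h_a$.

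Assume first that all ratios $\mu_a/\Out$ are irrational. Theorem \ref{thm:lower} states that, for every $c<h_*$,
\[
\frac1n\MI(\sigma;Y)\longrightarrow\mathcal I_0\qquad\text{whenever}\quad e^{-cn}\le\varepsilon\ll n^{-1/2}.
\]
Here $\mathcal I_0$ is the information that one $N(0,\tau_a^2)$ sample gives about the label $a$. Thus, after roughly $\frac12\log_2 n$ binary digits of each rate, a linear number of further digits adds no information per neuron. If the $\tau_a$ are equal, as in the symmetric block model, then $\mathcal I_0=0$. In that case no refinement of \cite[Theorem 3.1]{CFIOP}, of any order, can yield a procedure that beats random guessing and tolerates a noise of size $e^{-cn}$.

Theorem \ref{thm:upper} shows that $h_*$ cannot be improved. Under the same irrationality assumption, if only one community has entropy $h_*$, then it is recovered without error from any approximation of $m$ within $e^{-cn}$, for every $c>h_*$. For two communities with $h_1\neq h_2$, this determines the limit of $\MI(\sigma;Y)/n$ for all $c\ne h_*$. Example \ref{ex:jump} gives a network in which the limit jumps from zero to the full entropy of a label.

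Theorem \ref{thm:rational} shows that the arithmetic assumption is needed. Suppose that the $\tau_a$ are equal and that the mean weights inside and between communities differ. If some ratio $\mu_a/\Out$ is rational, the information per neuron is positive as soon as $\varepsilon\ll n^{-1}$. In the symmetric model, an arbitrarily small change of the intensities therefore moves the number of digits needed to beat random guessing from $O(\log n)$ to at least order $n$.

The proofs of the first two theorems view $m_i=\lambda+(Bm)_i$ as a subset sum whose coefficients are the entries of $m$ itself. We first show that, for all coefficient vectors outside a set of very small volume, this sum obeys a sharp Gaussian local bound down to the scale $e^{-cn}$. A stopping argument on dyadic cubes then shows that a slightly smoothed version of $m$ avoids the exceptional set. To cross the threshold, we freeze the weights entering the community of lowest entropy and repeat the argument with the remaining neurons.

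\subsection{Related work}

The model, the formula for $m$ and the identifiability question are from \cite{CFIOP}, where identifiability is discussed for the limiting statistics only. In a related model with an excitatory and an inhibitory population, Chevallier and Ost \cite{CO} give upper and lower bounds on the length of the recording needed to detect the two populations. Our question concerns a single population statistic and has no time horizon. The vector $m$ is a signed version of Katz centrality \cite{Katz}, so our results can also be read as statements about that centrality in a dense directed block model.

For subset sums with independent random coefficients, it is classical that the sum is nearly uniform at resolutions coarser than the entropy of the unknown vector, and determines that vector at finer ones; see Impagliazzo and Naor \cite{IN}. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik \cite{GKZ} use lattice reduction to recover discrete signals from a few very precise linear measurements. In those works the coefficients are independent of the unknown. Here they are a function of it.

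The closest technical precedents concern the singularity of discrete random matrices. Our notion of resonance is a variant of the least common denominator of Rudelson and Vershynin \cite{RV}. We borrow two ideas from Tikhomirov \cite{Tik}: to count bad coefficient vectors by making them random, and to treat each vector at the scale where its small ball bound first fails. Jain, Sah and Sawhney \cite{JSS} push this method to the Shannon entropy by conditioning on the type of a row, and Hu, Song and Wu \cite{HSW} combine it with Fourier analysis.

The small ball estimates of \cite{Tik,JSS} hold up to a constant factor. Over $n$ neurons such a factor costs $e^{O(n)}$, which is comparable to the number of partitions, so they cannot give Theorem \ref{thm:lower}. We need the constant $1+o(1)$, and we need it for nearly constant vectors, which is where the arithmetic of the intensities enters. For Theorem \ref{thm:upper} we also split the exceptional set into a part of volume $e^{-\theta n^2}$ and a part that involves one community only.

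\subsection{Outline of the paper}

Section \ref{sec:model} defines the model and states the auxiliary results. Section \ref{sec:main} contains the three theorems and their consequences for identifiability. The theorems are proved in Appendices \ref{app:lower}--\ref{app:rational}, and the remaining statements in Appendices \ref{app:density}--\ref{app:prelim}.

\section{Firing rates of the NFC model}\label{sec:model}

\subsection{NFC with hidden communities}

Fix $k\ge2$ and positive proportions $\alpha_1,\dots,\alpha_k$ summing to one. Fix also probabilities $p_1,\dots,p_k,q\in(0,1)$, intensities $\mu_1,\dots,\mu_k,\Out>0$, and $\beta\in[0,1]\setminus\{1/2\}$. The size $n$ tends to infinity through values for which every $\alpha_an$ is an integer. Let $\sigma$ be uniform among the maps $[n]\to[k]$ whose classes $C_a=\sigma^{-1}(a)$ have sizes $\alpha_an$.

Given $\sigma$, the weights $(w_{ij})_{i,j\in[n]}$ are independent. If $i,j\in C_a$, then $w_{ij}$ equals $\mu_a$, $-\mu_a$ or $0$ with probabilities $p_a\beta$, $p_a(1-\beta)$ and $1-p_a$. If $\sigma_i\ne\sigma_j$, the same holds with $(\Out,q)$ in place of $(\mu_a,p_a)$. The matrix $B=(w_{ij}/n)$ is denoted by $A^\top$ in \cite{CFIOP}. For $i\in C_a$, we write $\mathsf P_a$ for the law of the row $w_i=(w_{ij})_j$ and $\overline w_a$ for its mean.

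The following two conditions from \cite{CFIOP} are assumed in the whole paper:
\begin{gather}
M:=\max_a\{\alpha_a\mu_ap_a+(1-\alpha_a)\Out q\}<\lambda\wedge(1-\lambda),\label{eq:M}\\
\alpha_a(\mu_ap_a-\Out q)=\kappa\quad\text{for some $\kappa$ and all }a\in[k].\label{eq:kappa}
\end{gather}
The environment is \emph{admissible} if $\max_i\sum_j|B_{ij}|<\lambda\wedge(1-\lambda)$. Under \eqref{eq:M}, this event has probability tending to one, and on it the stationary firing rates are $m=\lambda(I_n-B)^{-1}\one_n$ \cite[Lemma 3.1 and Proposition 2.1]{CFIOP}. The value of $m$ off this event plays no role. Condition \eqref{eq:kappa} says that every row of $B$ has expected sum $(2\beta-1)M$. The common limit of the rates is then
\[
m_*:=\frac{\lambda}{1-(2\beta-1)M}.
\]
Several results also require that
\begin{equation}\label{eq:irr}
\mu_a/\Out\notin\mathbb Q\quad\text{for all }a\in[k].
\end{equation}

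Let $v(p)=p-(2\beta-1)^2p^2$, and let $h(p)$ be the entropy, in nats, of the distribution $(p\beta,p(1-\beta),1-p)$. Define
\[
\tau_a^2:=m_*^2\big(\alpha_a\mu_a^2v(p_a)+(1-\alpha_a)\Out^2v(q)\big),\qquad
h_a:=\alpha_ah(p_a)+(1-\alpha_a)h(q),\qquad h_*:=\min_ah_a .
\]
Note that $\tau_a>0$ and $0<h_a\le\log3<1.1$. A row $w$ is \emph{typical} for $C_a$ if $|\log\mathsf P_a(w)+nh_a|\le n^{2/3}$. There are at most $e^{nh_a+n^{2/3}}$ such rows, and their set depends on $\sigma$ only through $C_a$. By Hoeffding's inequality, all $n$ rows are typical with probability tending to one.

\medskip
{\it General notation.} We write $\varphi_s$ for the $N(0,s^2)$ density, $|F|$ for the Lebesgue measure of a Borel set or the cardinality of an index set, and $\tor{t}$ for the distance from $t$ to $2\pi\mathbb Z$. Matrix norms are operator norms, and $g_J$ is the restriction of a vector $g$ to $J\subset[n]$. The letter $K$ denotes a constant independent of $n$ whose value may vary, and inequalities are meant for large $n$. We fix
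\[
K_0:=1+\max_a\tau_a,\qquad K_1:=\tfrac12\big((K_0+1)^2+\log2\pi\big),\qquad
\cD_J:=\{g\in\R^J:\|g\|_2\le(K_0+1)\sqrt n\}.
\]
The standard Gaussian density is at least $e^{-K_1n}$ on $\cD_J$. Hence, for $G$ standard Gaussian in $\R^J$,
\begin{equation}\label{eq:volume}
|F|\le e^{K_1n}\,\Pb(G\in F)\quad\text{for every Borel set }F\subset\cD_J .
\end{equation}

\subsection{Auxiliary results}

In this subsection $\sigma$ is fixed. By symmetry, no constant or rate depends on its value. For $g,w\in\R^n$, put
\[
x(g):=m_*\one_n+\frac g{\sqrt n},\qquad
T(w,g):=\sqrt n(\lambda-m_*)+\frac{\langle w,x(g)\rangle}{\sqrt n},\qquad
d_a(g):=\frac{\langle\overline w_a,g\rangle}n .
\]
By \eqref{eq:kappa}, we have $T(w_i,g)=b_i+(Bg)_i$, where $b_i:=m_*n^{-1/2}\sum_j(w_{ij}-\Ex w_{ij})$. In particular, $d_a(g)$ is the mean of $T(w,g)$ under $\mathsf P_a$.

Let $Z$ be an independent standard Gaussian vector. For $\rho\ge0$, define on the admissible event the \emph{smoothed fluctuation vector} $g^\rho:=(I_n-B)^{-1}(b+\rho Z)$. It is the unique solution of
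\begin{equation}\label{eq:fixed}
g_i=T(w_i,g)+\rho Z_i,\qquad i\in[n],
\end{equation}
and $x(g^0)=m$. The first two lemmas are proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:inverse}
On the admissible event, for every $S\subset[n]$, we have $\|(I-B_{SS})^{-1}\|_\infty\le2$ and $|\log\det(I-B_{SS})|\le K$. Moreover, the $\ell^1$ and $\ell^2$ operator norms of $(I_n-B)^{-1}$ are at most $K$.
\end{lemma}

\begin{lemma}\label{lem:coarse}
Let $0\le\rho\le1/n$. Then $\|g^\rho-b\|_2=O_\Pb(1)$ and $\max_a|d_a(g^\rho)|=O_\Pb(n^{-1/2})$, and $\|g^\rho\|_2\le K_0\sqrt n$ with probability tending to one. For each $a$, the empirical measure of $(g^\rho_i)_{i\in C_a}$ converges weakly, in probability, to $N(0,\tau_a^2)$.
\end{lemma}

Given $\rho\le1/n$, let $\mathcal A$ be the event that the environment is admissible, all rows are typical, and
\[
\|Z\|_2\le2\sqrt n,\qquad\|g^\rho\|_2\le K_0\sqrt n,\qquad\max_a|d_a(g^\rho)|\le n^{-1/4}.
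\]
Then $\Pb(\mathcal A)\to1$, and Lemma \ref{lem:inverse} gives, on $\mathcal A$,
\begin{equation}\label{eq:close}
\|g^\rho-g^0\|_\infty\le4\sqrt n\rho,\qquad\|g^\rho-g^0\|_2\le K\sqrt n\rho .
\end{equation}

The next result concerns one of the equations \eqref{eq:fixed}, for a deterministic $g$. On the event that the row is typical, its right-hand side has the sub-probability density
\[
f^\rho_{a,g}(z):=\sum_{w\text{ typical for }C_a}\mathsf P_a(w)\,\varphi_\rho\big(z-T(w,g)\big).
\]

\begin{proposition}[Local bound for one neuron]\label{prop:local}
Assume \eqref{eq:irr}. Fix $a\in[k]$, $c\in(0,h_a)$ and $\Lambda>0$. There exist $\theta>0$, a sequence $\epsilon_n\to0$, and Borel sets $\mathcal E_a\subset\cD_{[n]}$ and $\mathcal R_a\subset\cD_{C_a}$ with
\[
|\mathcal E_a|\le e^{-\theta n^2},\qquad|\mathcal R_a|\le e^{-\Lambda n},
\]
such that the following holds. If $g\in\cD_{[n]}\setminus\mathcal E_a$ and $g_{C_a}\notin\mathcal R_a$, then
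\begin{equation}\label{eq:local}
f^\rho_{a,g}(z)\le\varphi_{\tau_a}\big(z-d_a(g)\big)+\epsilon_n\qquad\text{for all }z\in\R\text{ and }\rho\in[e^{-cn},1/n].
\end{equation}
\end{proposition}

From it we deduce a bound on the joint law of the solution of \eqref{eq:fixed}. For $S\subset[n]$, let $U=[n]\setminus S$, and let $\mathcal F_S$ be the $\sigma$-field generated by $(w_i,Z_i)_{i\in S}$.

\begin{proposition}[Joint density]\label{prop:density}
Assume \eqref{eq:irr}, let $\rho=e^{-cn}$, and consider either of the following cases:
\begin{itemize}
\item[(a)] $S=\emptyset$ and $0<c<h_*$;
\item[(b)] $h_1<\min_{a\ne1}h_a$, $S=C_1$, and $c-h_1$ is positive and small enough.
\end{itemize}
There exist an event $\mathcal G\subset\mathcal A$ with $\Pb(\mathcal G)\to1$ and positive numbers $\epsilon_n\to0$ such that, almost surely, for all Borel sets $F\subset\R^U$,
\[
\Pb\big(\mathcal G,\ g^\rho_U\in F\mid\mathcal F_S\big)\le K\int_{F\cap\cD_U}\prod_{i\in U}\big(\varphi_{\tau_{\sigma_i}}(z_i)+\epsilon_n\big)\,dz .
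\]
\end{proposition}

Propositions \ref{prop:local} and \ref{prop:density} are proved in Appendices \ref{app:local} and \ref{app:density}, respectively.

\section{Information carried by the firing rates}\label{sec:main}

\subsection{Main results}

Let $Y=m+\varepsilon_nZ'$, where $Z'$ is a standard Gaussian vector independent of everything else. Set $\overline\varphi:=\sum_a\alpha_a\varphi_{\tau_a}$ and
\[
\mathcal I_0:=\sum_{a\in[k]}\alpha_a\int_\R\varphi_{\tau_a}\log\frac{\varphi_{\tau_a}}{\overline\varphi}.
\]
This is the mutual information of the pair $(\mathsf a,\mathsf g)$, where $\mathsf a$ has law $(\alpha_a)_a$ and, given $\mathsf a$, the variable $\mathsf g$ is $N(0,\tau_{\mathsf a}^2)$. It vanishes if and only if $\tau_1=\dots=\tau_k$. Our first result is the lower bound on the required precision.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:M}, \eqref{eq:kappa} and \eqref{eq:irr}. Let $0<c<h_*$ and $\varepsilon_n\ge e^{-cn}$. Then
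\[
\limsup_{n\to\infty}\frac1n\MI(\sigma;Y)\le\mathcal I_0 .
\]
If moreover $\sqrt n\,\varepsilon_n\to0$, then $\MI(\sigma;Y)/n\to\mathcal I_0$.
\end{theorem}

For the converse we use an exhaustive search. Given $y\in\R^n$ and $c>0$, call a set $C\subset[n]$ of size $\alpha_1n$ \emph{compatible} with $y$ if, for each $i\in C$, there is a row $w$ that would be typical for the first community if this community were $C$, and that satisfies
\[
\big|y_i-\lambda-n^{-1}\langle w,y\rangle\big|\le2e^{-cn}.
\]

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:M}, \eqref{eq:kappa} and \eqref{eq:irr}, and suppose that $h_1<h_a$ for all $a\ne1$. Let $c>h_*$. With probability tending to one, for every $y$ with $\|y-m\|_\infty\le e^{-cn}$, the community $C_1$ is the unique set compatible with $y$.
\end{theorem}

The search uses the model parameters and takes exponential time. The proof needs the other communities to have more entropy than $C_1$. We therefore do not know whether $h_*$ is also the recovery threshold when several communities attain it, as in the symmetric model. Theorem \ref{thm:lower} has no such restriction.

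Our last result shows that Theorem \ref{thm:lower} fails without \eqref{eq:irr}.

\begin{theorem}\label{thm:rational}
Assume \eqref{eq:M} and \eqref{eq:kappa} with $\kappa\ne0$. Suppose that $\tau_1=\dots=\tau_k$, so that $\mathcal I_0=0$. If $\mu_a/\Out$ is rational for some $a$ and $n\varepsilon_n\to0$, then
\[
\liminf_{n\to\infty}\frac1n\MI(\sigma;Y)>0 .
\]
\end{theorem}

\subsection{Consequences for community identifiability}

The following standard fact translates vanishing information into a statement about estimators. Both results of this subsection are proved in Appendix \ref{app:ident}.

\begin{lemma}\label{lem:chance}
Suppose that $\MI(\sigma;Y)=o(n)$ along some sequence of sizes. Let $u_1,\dots,u_n$ be complex-valued measurable functions of $Y$ with $|u_i|\le1$. Then, along this sequence and for each $a$,
\[
\frac1{|C_a|}\sum_{i\in C_a}u_i-\frac1n\sum_{i\in[n]}u_i\longrightarrow0\quad\text{in probability}.
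\]
\end{lemma}

\begin{corollary}\label{cor:ident}
Assume \eqref{eq:M}, \eqref{eq:kappa} and \eqref{eq:irr}, and let $\varepsilon_n=e^{-cn}$ with $c>0$.
\begin{itemize}
\item[(i)] If $c<h_*$ and $a\in[k]$, no estimator $\widehat C(Y)\subset[n]$ satisfies $|\widehat C\,\triangle\,C_a|=o_\Pb(n)$.
\item[(ii)] If $c<h_*$ and $\tau_1=\dots=\tau_k$, every estimator satisfies $|\widehat C\cap C_a|=\alpha_a|\widehat C|+o_\Pb(n)$ for all $a$.
\item[(iii)] If $k=2$, $h_1\ne h_2$ and $c>h_*$, then $\sigma$ can be recovered exactly with probability tending to one, and $\MI(\sigma;Y)/n\to\Ent(\mathsf a)$, the entropy of one label.
\end{itemize}
\end{corollary}

The hypotheses on the network in (ii) and (iii) can hold together.

\begin{example}\label{ex:jump}
Take $k=2$, $(\alpha_1,\alpha_2)=(1/3,2/3)$, $\beta=1$ and $\lambda=q=\Out=1/2$. With $t_1=2\sqrt2-1$ and $t_2=\sqrt2$, set
\[
p_a=\frac{t_a^2}{1+t_a^2},\qquad\mu_a=\frac{1+t_a^2}{4t_a}.
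\]
Then $\mu_ap_a=t_a/4$, so \eqref{eq:kappa} holds with $\kappa=(\sqrt2-1)/6$, and $M=\kappa+1/4<1/2$. Every weight has variance $1/16$, so $\tau_1=\tau_2$. The ratios $\mu_a/\Out$ equal $(8\sqrt2-3)/7$ and $3\sqrt2/4$. Finally, $h_1\approx0.642$ and $h_2\approx0.655$. With noise $e^{-cn}$, no estimator beats random guessing for $c<h_1$, while every neuron is classified correctly, with high probability, for $c>h_1$.
\end{example}

This contrasts with second order statistics. When $\kappa\neq0$, knowing the simultaneous covariances within $o(1/n)$ already identifies the communities \cite[Theorem 3.2 and Proposition 3.1]{CFIOP}.

\appendix

\section{Mutual information below the threshold}\label{app:lower}

We first turn the bound of Proposition \ref{prop:density} into a bound by a probability measure. For a bounded probability density $\psi$ on $\R$, let $\psi^{(n)}$ be the probability density proportional to $(\psi(z)+\epsilon_n)e^{-\epsilon_nz^2}$. The normalizing constant tends to one, so $\psi^{(n)}$ is bounded uniformly in $n$. If the $\psi_i$ range over a fixed finite family, it follows that
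\begin{equation}\label{eq:normalize}
\prod_{i\in U}\big(\psi_i(z_i)+\epsilon_n\big)\le e^{o(n)}\prod_{i\in U}\psi_i^{(n)}(z_i)\qquad\text{uniformly in }z\in\cD_U .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $\eta>0$ and $c'\in(c,h_*)$. Apply case (a) of Proposition \ref{prop:density} with $\rho=e^{-c'n}$. The functions
\[
\ell_{a,n}:=\log\frac{\varphi_{\tau_a}+\epsilon_n}{\overline\varphi+\epsilon_n}
\]
are at most $\log(1/\alpha_a)$ and converge locally uniformly to $\log(\varphi_{\tau_a}/\overline\varphi)$. Truncating them from below and using Lemma \ref{lem:coarse}, we see that the event
\[
\mathcal G':=\mathcal G\cap\Big\{\sum_{i\in[n]}\ell_{\sigma_i,n}(g_i^\rho)\le n(\mathcal I_0+\eta)\Big\}
\]
has probability tending to one. By Proposition \ref{prop:density} and \eqref{eq:normalize}, the conditional density of $g^\rho$ given $\sigma$, restricted to $\mathcal G'$, is at most $e^{n(\mathcal I_0+\eta)+o(n)}\prod_i\overline\varphi^{(n)}(z_i)$. This product does not depend on $\sigma$. Hence, for $\widetilde Y:=x(g^\rho)+\varepsilon_nZ'$, there is a probability measure $\mathsf Q$ on $\R^n$ such that
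\[
\Pb(\mathcal G',\ \widetilde Y\in\cdot\mid\sigma)\le e^{n(\mathcal I_0+\eta)+o(n)}\,\mathsf Q .
\]

Given $(\sigma,B,Z)$, the vectors $Y$ and $\widetilde Y$ are Gaussian with covariance $\varepsilon_n^2I_n$. On $\mathcal G'$, their means are at Euclidean distance at most $K\rho=o(\varepsilon_n)$, by \eqref{eq:close}. We can therefore couple these two conditional laws so that $\mathcal G'':=\mathcal G'\cap\{Y=\widetilde Y\}$ has probability tending to one.

Conditionally on $\mathcal G''$, the law of $(\sigma,Y)$ is at most $e^{n(\mathcal I_0+2\eta)}\,\mathrm{Unif}\otimes\mathsf Q$. Its relative entropy with respect to $\mathrm{Unif}\otimes\mathsf Q$ is thus at most $n(\mathcal I_0+2\eta)$. By the chain rule, this relative entropy is at least $\Ent(\sigma)-\Ent(\sigma\mid Y,\mathcal G'')$. Consequently,
\[
\Ent(\sigma\mid Y)\ge\Pb(\mathcal G'')\,\Ent(\sigma\mid Y,\mathcal G'')\ge\Ent(\sigma)-n(\mathcal I_0+2\eta)-o(n).
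\]
As $\eta$ is arbitrary, the first claim follows.

Suppose now that $\sqrt n\varepsilon_n\to0$. Since $\Ent(\sigma)=n\Ent(\mathsf a)-O(\log n)$ and $\Ent(\sigma\mid Y)\le\sum_i\Ent(\sigma_i\mid Y_i)$, exchangeability gives $\MI(\sigma;Y)\ge n\MI(\sigma_1;Y_1)-O(\log n)$. By Lemma \ref{lem:coarse} and exchangeability, $(\sigma_1,\sqrt n(Y_1-m_*))$ converges in law to $(\mathsf a,\mathsf g)$. Relative entropy is jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{DE}, so $\liminf\MI(\sigma_1;Y_1)\ge\mathcal I_0$.
\end{proof}

\section{Exact recovery above the threshold}\label{app:upper}

We use the following observation here and in Appendix \ref{app:density}. If the rows of $B$ indexed by $S$ have $\ell^1$ norms below $1/2$, then the equations \eqref{eq:fixed} with $i\in S$ are equivalent to
\begin{equation}\label{eq:Psi}
g_S=\Psi(g_U):=(I-B_{SS})^{-1}\big(b_S+\rho Z_S+B_{SU}g_U\big).
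\end{equation}
The affine map $\Psi$ is $\mathcal F_S$-measurable. Its linear part has $\ell^\infty$ norm at most one and entries bounded by $K/n$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\sigma$. Choose $c'\in(h_1,c)$ for which case (b) of Proposition \ref{prop:density} applies, set $\rho=e^{-c'n}$, and work on the event $\mathcal G$. Let $\|y-m\|_\infty\le e^{-cn}$. The true rows show that $C_1$ is compatible with $y$, because $\|B\|_\infty<1/2$.

Suppose that $C\ne C_1$ is also compatible with $y$. Then $r:=|C\setminus C_1|\ge1$. Let $J\subset U$ consist of the first $r\wedge\lfloor\sqrt n\rfloor$ elements of $C\setminus C_1$. By \eqref{eq:close}, $\|x(g^\rho)-y\|_\infty\le5\rho$. Hence there are rows $(w'_i)_{i\in J}$, typical for $C$, such that $z=g^\rho_U$ satisfies
\begin{equation}\label{eq:spurious}
\big|z_i-T\big(w'_i,(\Psi(z),z)\big)\big|\le K\sqrt n\rho\qquad\text{for all }i\in J .
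\end{equation}
This condition no longer involves $y$. Let $F$ be the set of $z\in\R^U$ that satisfy it for some $C\neq C_1$ and some such rows. It is determined by $\mathcal F_S$.

Let $\mathsf Q$ be the measure on $\R^U$ with density $\prod_{i\in U}\varphi^{(n)}_{\tau_{\sigma_i}}(z_i)$. Fix $C$, the rows $w_i'$ and the coordinates $z_{U\setminus J}$. The expressions inside the absolute values in \eqref{eq:spurious} form an affine function of $z_J$. Its linear part differs from the identity by a matrix with entries bounded by $K/n$. As $|J|\le\sqrt n$, this perturbation has norm at most $1/2$, so the determinant has modulus at least $2^{-|J|}$. The marginal densities of $\mathsf Q$ are bounded, and therefore \eqref{eq:spurious} has $\mathsf Q$-probability at most $(K\sqrt n\rho)^{|J|}$.

Put $\eta=(c'-h_1)/2$. Summing over the rows gives at most $(K\sqrt n\rho\,e^{nh_1+n^{2/3}})^{|J|}\le e^{-\eta n|J|}$. There are at most $n^{2r}$ sets $C$ for each $r$, and at most $2^n$ in all. Thus
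\[
\mathsf Q(F)\le\sum_{r\ge1}\big(n^2e^{-\eta n}\big)^r+2^ne^{-\eta n\lfloor\sqrt n\rfloor}\le e^{-\eta n/2}.
\]
Proposition \ref{prop:density} and \eqref{eq:normalize} now give $\Pb(\mathcal G,\ g^\rho_U\in F)\le e^{o(n)-\eta n/2}\to0$.
\end{proof}

\section{Commensurable intensities}\label{app:rational}

Let $\xi$ equal $1$, $-1$ or $0$ with probabilities $p\beta$, $p(1-\beta)$ and $1-p$, where $p\in\{p_1,\dots,p_k,q\}$. Two independent copies of $\xi$ differ by $\pm1$ with probability $2p(1-p)$. Hence $|\Ex e^{\ii t\xi}|^2\le1-2p(1-p)(1-\cos t)$, and there is $c_0>0$ such that
\begin{equation}\label{eq:char}
|\Ex e^{\ii t\xi}|\le\exp(-c_0\tor{t}^2),\qquad t\in\R .
\end{equation}
We also write $\overline B:=\Ex[B\mid\sigma]$ and $\Delta:=B-\overline B$. An $n\times n$ matrix with independent, centered and uniformly bounded entries has spectral norm $O(\sqrt n)$ with high probability \cite[Theorem 4.4.5]{Ver}. Thus
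\begin{equation}\label{eq:Delta}
\|\Delta\|_2=O_\Pb(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
After relabeling, there is $s>0$ such that $\mu_1,\Out\in s\mathbb Z$. Put
\[
\omega:=\frac{2\pi}{sm_*},\qquad u_i:=e^{\ii\omega n(Y_i-\lambda)},\qquad\chi_a(x):=\sum_w\mathsf P_a(w)e^{\ii\omega\langle w,x\rangle}.
\]
By Lemma \ref{lem:chance}, it suffices to show that the averages of $u_i$ over $C_1$ and over $C_2$ differ by at least a fixed constant, with probability bounded away from zero. We fix $\sigma$.

\medskip\noindent
{\bf Claim.} For each $a$, we have $|C_a|^{-1}\sum_{i\in C_a}u_i=\chi_a(m)+o_\Pb(1)$.

\medskip\noindent
{\bf Proof of the claim.} Since $n\varepsilon_n\to0$ and $n(m_i-\lambda)=\langle w_i,m\rangle$, we may replace $u_i$ by $e^{\ii\omega\langle w_i,m\rangle}$. Set $\zeta_i(x):=e^{\ii\omega\langle w_i,x\rangle}-\chi_a(x)$. This function is bounded and $K$-Lipschitz for the $\ell^1$ norm.

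Take distinct $i,j\in C_a$, and let $B'$ and $m'$ be obtained by resampling the rows $i$ and $j$. The vector $(B-B')m'$ has at most two nonzero entries. Writing $m'=m_*\one_n+(m'-m_*\one_n)$ and using $\|m'-m_*\one_n\|_2=O_\Pb(1)$, we see that both are $O_\Pb(n^{-1/2})$. As $m-m'=(I_n-B)^{-1}(B-B')m'$, Lemma \ref{lem:inverse} gives $\|m-m'\|_1=o_\Pb(1)$.

Given $m'$, the variables $\zeta_i(m')$ and $\zeta_j(m')$ are independent and centered. Hence $\Ex[\zeta_i(m)\overline{\zeta_j(m)}]\to0$. By symmetry this expectation does not depend on the pair, and the claim follows from Chebyshev's inequality.

\medskip
Let $e:=m-m_*\one_n=g^0/\sqrt n$. By Lemma \ref{lem:coarse}, $\|e\|_2\le K_0$ with high probability. Also $\|e\|_\infty=o_\Pb(1)$, because $\|b\|_\infty=O_\Pb(\sqrt{\log n})$. If $\mu_a\in s\mathbb Z$, then $\omega m_*w_j\in2\pi\mathbb Z$ for every possible row $w$, so $\chi_a(m)=\chi_a(e)$. Expanding each factor of $\chi_a(e)$ to second order, we get
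\begin{equation}\label{eq:phase}
\chi_a(m)=\exp\big(\ii\omega\langle\overline w_a,e\rangle-V_a+o_\Pb(1)\big),\qquad0\le V_a\le K\|e\|_2^2 .
\end{equation}
In particular, $|\chi_1(m)|$ is bounded away from zero with high probability. If $\mu_2\notin s\mathbb Z$, then $\tor{\omega\mu_2m_*}>0$, so \eqref{eq:char} gives $\chi_2(m)=o_\Pb(1)$ and the proof is complete.

If $\mu_2\in s\mathbb Z$, then \eqref{eq:phase} holds for $a=1,2$. It remains to show that $\langle\overline w_1-\overline w_2,e\rangle$ has a nondegenerate Gaussian limit. Put $\vartheta:=(2\beta-1)\kappa\ne0$ and $v:=\alpha_1^{-1}\one_{C_1}-\alpha_2^{-1}\one_{C_2}$. By \eqref{eq:kappa},
\[
\overline B^\top v=\overline w_1-\overline w_2=\vartheta v,
\]
and $|\vartheta|\le\|\overline B\|_\infty<1$. Taking the inner product of $v$ with $g^0=b+\overline Bg^0+\Delta g^0$ yields
\[
(1-\vartheta)\langle v,g^0\rangle=\langle v,b\rangle+\langle v,\Delta b\rangle+\langle v,\Delta(g^0-b)\rangle .
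\]
The last term is $O_\Pb(1)$ by \eqref{eq:Delta} and Lemma \ref{lem:coarse}. With $\widetilde w_{ij}=w_{ij}-\Ex w_{ij}$, the middle term equals $m_*n^{-3/2}\sum_{i,j,l}v_i\widetilde w_{ij}\widetilde w_{jl}$. Only $O(n^3)$ terms in the expansion of the square of this sum have nonzero mean, so the middle term is also $O_\Pb(1)$. Finally, $\langle v,b\rangle/\sqrt n$ converges in law to $N(0,\tau_1^2/\alpha_1+\tau_2^2/\alpha_2)$. Hence $\langle\overline w_1-\overline w_2,e\rangle=\vartheta\langle v,g^0\rangle/\sqrt n$ has a nondegenerate Gaussian limit.
\end{proof}

\section{Density of the smoothed firing rates}\label{app:density}

In this appendix we deduce Proposition \ref{prop:density} from Proposition \ref{prop:local}. For a Borel subset $F$ of a Euclidean space, let $F^+$ be the union of the half-open dyadic cubes $Q$ of side at most one with $|F\cap Q|\ge|Q|/2$. The maximal such cubes are disjoint, as in the Calder\'on--Zygmund decomposition, so $|F^+|\le2|F|$. By the Lebesgue differentiation theorem, $|F\setminus F^+|=0$.

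Let $U$ be a union of communities, let $0<\rho\le1/n$, and put $L:=1+\max_a\varphi_{\tau_a}(0)$. Call $g\in\R^n$ \emph{flat} if $\sup_zf^\rho_{a,g}(z)\le L$ for every $C_a\subset U$.

\begin{lemma}\label{lem:cubes}
Let $F\subset\R^U$ and $E\subset\R^n$ be Borel sets with $|F|<1/2$. Suppose that every $g\in\cD_{[n]}$ with $g_U\notin F$ and $g\notin E$ is flat. Then
\[
\Pb\big(\mathcal A,\ g^\rho_U\in F,\ g^\rho\notin E^+\big)\le2(9L)^n|F| .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:density}]
We apply Proposition \ref{prop:local} to each $C_a\subset U$, with $\Lambda=K_1+\log(18L)$. In case (a) we use the given exponent $c$. In case (b) we use a fixed exponent $c_2\in(h_1,\min_{a\ne1}h_a)$. Let $\theta$ be the smallest of the resulting constants. In case (b), we require $h_1<c<c_2\wedge(h_1+\theta/4)$. In both cases $\rho$ lies in the range allowed in \eqref{eq:local}. Set
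\[
\mathcal E:=\bigcup_{C_a\subset U}\mathcal E_a,\qquad
\mathcal R:=\bigcup_{C_a\subset U}\{z\in\cD_U:z_{C_a}\in\mathcal R_a\},\qquad
\mathcal G:=\mathcal A\cap\{g^\rho\notin\mathcal E,\ g^\rho_U\notin\mathcal R\}.
\]
Then $|\mathcal E|\le ke^{-\theta n^2}$ and, by \eqref{eq:volume}, $|\mathcal R|\le k(18L)^{-n}$. Every $g\in\cD_{[n]}\setminus\mathcal E$ with $g_U\notin\mathcal R$ is flat.

\medskip\noindent
\emph{Step 1: the density bound.} Condition on $\mathcal F_S$ and write $\widehat z=(\Psi(z),z)$ for $z\in\R^U$, with $\Psi$ as in \eqref{eq:Psi}. For an admissible $B$, the affine map $z\mapsto(z_i-T(w_i,\widehat z))_{i\in U}$ sends $g_U^\rho$ to $\rho Z_U$. Its linear part is a Schur complement, with determinant $\det(I_n-B)/\det(I-B_{SS})\le K$. Given $B$ and $Z_S$, the density of $g^\rho_U$ is therefore at most $K\prod_{i\in U}\varphi_\rho(z_i-T(w_i,\widehat z))$.

Now sum over the typical values of the independent rows $(w_i)_{i\in U}$. On $\mathcal G$, the conditional density of $g_U^\rho$ is at most $K\prod_{i\in U}f^\rho_{\sigma_i,\widehat z}(z_i)$. It vanishes unless $z\in\cD_U$, the vector $\widehat z$ satisfies \eqref{eq:local} for all $C_a\subset U$, and $\max_a|d_a(\widehat z)|\le n^{-1/4}$. This gives the stated bound, after increasing $\epsilon_n$ by $Kn^{-1/4}$. It remains to prove that $\Pb(\mathcal G)\to1$.

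\medskip\noindent
\emph{Step 2: case (a).} Here $U=[n]$. Lemma \ref{lem:cubes} with $F=\mathcal E\cup\mathcal R$ and $E=\emptyset$ gives $\Pb(\mathcal A\setminus\mathcal G)\to0$.

\medskip\noindent
\emph{Step 3: case (b).} Lemma \ref{lem:cubes} with $F=\mathcal R$ and $E=\mathcal E$ gives $\Pb(\mathcal A,\ g^\rho_U\in\mathcal R,\ g^\rho\notin\mathcal E^+)\to0$. Since $\mathcal E\setminus\mathcal E^+$ is a null set and $g^\rho$ has a density on $\mathcal A$, it suffices to show that $\Pb(\mathcal A,\ g^\rho\in\mathcal E^+)\to0$.

Choose $c_1\in(0,h_1)$ with $c-c_1<\theta/2$, and put $\rho_1=e^{-c_1n}$. Let $\widetilde g$ be the vector $g^{\rho_1}$ built from the same environment and an independent copy of $Z$. Case (a) provides an event $\widetilde{\mathcal G}$, of probability tending to one, on which $\widetilde g$ has density at most $KL^n$.

Given an admissible environment and this second noise, $g^\rho$ has density at most $K\rho^{-n}$. On $\mathcal A\cap\widetilde{\mathcal G}$, \eqref{eq:close} gives $\|g^\rho-\widetilde g\|_\infty\le8\sqrt n\rho_1$. Therefore
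\begin{align*}
\Pb\big(\mathcal A\cap\widetilde{\mathcal G},\ g^\rho\in\mathcal E^+\big)
&\le K\rho^{-n}\int_{\mathcal E^+}\Pb\big(\widetilde{\mathcal G},\ \|\widetilde g-g\|_\infty\le8\sqrt n\rho_1\big)\,dg\\
&\le K\Big(\frac{16L\sqrt n\rho_1}{\rho}\Big)^n|\mathcal E^+|
\le e^{(c-c_1-\theta)n^2+O(n\log n)}\longrightarrow0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cubes}]
As $g^\rho_U$ has a density on $\mathcal A$, we may replace $F$ by $F^+$ in the event. Let $Q$ be one of the maximal cubes of $F^+$, with side $\ell$. Since $|F|<1/2$, we have $\ell\le1/2$, and $F$ fills less than half of the dyadic parent of $Q$.

Condition on $\mathcal F_S$, and suppose that $\mathcal A_Q:=\mathcal A\cap\{g^\rho_U\in Q,\ g^\rho\notin E^+\}$ has positive conditional probability. Fix one value $g'$ taken by $g^\rho$ on this event. Let $Q'\subset\R^n$ be the dyadic cube of side $2\ell$ that contains $g'$. It lies in $\cD_{[n]}$, because $\|g'\|_2\le K_0\sqrt n$.

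The set $E$ fills less than half of $Q'$, since $g'\notin E^+$. So does $\{g:g_U\in F\}$, since $Q'$ projects onto the parent of $Q$. Hence $Q'$ contains a flat point $g^*$, which is deterministic under the conditioning.

On $\mathcal A_Q$ we have $\|g^\rho-g'\|_\infty\le\ell$ by \eqref{eq:Psi}, so $\|g^\rho-g^*\|_\infty\le3\ell$. By \eqref{eq:fixed}, for every $i\in U$,
\[
\big|T(w_i,g^*)+\rho Z_i-g^*_i\big|=\big|\big((I_n-B)(g^\rho-g^*)\big)_i\big|\le9\ell/2,
\]
and $w_i$ is typical. These events are independent over $i\in U$, and each has probability at most $9L\ell$ because $g^*$ is flat. Thus $\Pb(\mathcal A_Q)\le(9L)^n|Q|$, and summing over $Q$ proves the lemma.
\end{proof}

\section{Local bound for one neuron}\label{app:local}

The proof of Proposition \ref{prop:local} uses the following moment bound twice. It rests on Odlyzko's count of the sign vectors in a subspace \cite{Odl}, and is proved at the end of this appendix.

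\begin{lemma}\label{lem:moment}
Let $(y_j)_{j\in J}$ be independent random variables with densities bounded by $N$. Let $\pi$ be a sub-probability measure on $\{-1,0,1\}^J$ whose atoms have mass at most $\pi_*$. For every Borel set $F\subset\R$ and every integer $r\ge1$,
\[
\Ex\big[\pi\{\xi:\langle\xi,y\rangle\in F\}^r\big]\le\big(N|F|+3^r\pi_*\big)^r .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Write a row with law $\mathsf P_a$ as $w_j=\mu_{(j)}\xi_j$, where $\xi_j\in\{-1,0,1\}$, $\mu_{(j)}=\mu_a$ on $C_a$ and $\mu_{(j)}=\Out$ elsewhere. With $y_j:=n^{-1/2}\mu_{(j)}x_j(g)$, we have
\[
T(w,g)=\sqrt n(\lambda-m_*)+\langle\xi,y\rangle .
\]
Let $p_->0$ and $p_+<1$ be the smallest positive mass and the largest mass in the laws of the $\xi_j$. Fix $\delta\in(0,\alpha_a/3)$ such that $c+2\delta+2\delta\log(1/p_-)<h_a$. Choose disjoint sets $J_1,J_2\subset C_a$ of size $\lceil\delta n\rceil$, and let $J_0:=[n]\setminus(J_1\cup J_2)$.

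Let $\pi_1$ and $\pi_2$ be the laws of $\xi_{J_1}$ and $\xi_{J_2}$. Let $\pi_0$ be the law of $\xi_{J_0}$, restricted to its atoms of mass at most $e^{-(c+2\delta)n}$. By the choice of $\delta$, this restriction discards no typical row. Denote by $\nu_l$ the image of $\pi_l$ under $\xi\mapsto\sum_{j\in J_l}\xi_jy_j$. Then
\begin{equation}\label{eq:split}
f^\rho_{a,g}\big(\,\cdot+\sqrt n(\lambda-m_*)\big)\le\nu_0*\nu_1*\nu_2*\varphi_\rho .
\end{equation}
For $g\in\cD_{[n]}$ we have $\|x(g)-m_*\one_n\|_2\le K_0+1$. Hence $\sum_j|y_j|\le K\sqrt n$, and the $\nu_l$ and their convolutions are supported in $[-n/2,n/2]$.

It suffices to treat $\rho=e^{-cn}$. The other values of $\rho$ follow by convolving \eqref{eq:local} with a Gaussian density of standard deviation at most $1/n$. Since $c<1.1$, we have $\int_{|t|>e^{2n}}e^{-\rho^2t^2/2}dt\le e^{-n^2}$, so frequencies above $e^{2n}$ are negligible below.

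\medskip\noindent
\emph{Step 1: resonances.} For $J\subset[n]$, set
\[
D_J(\omega):=\sum_{j\in J}\tor{\omega\mu_{(j)}x_j(g)}^2 .
\]
For a constant $\gamma>0$ to be chosen, let $\mathcal R_a$ be the set of $g\in\cD_{C_a}$ such that $D_{J_1}(\omega)<\gamma(\omega^2\wedge n)$ for some $\omega\in[1,e^{2n}]$. For $g\in\cD_{C_a}$, the function $\sqrt{D_{J_1}}$ is $K\sqrt n$-Lipschitz. Rounding $\omega$ up to a multiple of $1/n$, we see that each $g\in\mathcal R_a$ satisfies
\begin{equation}\label{eq:res}
D_{J_1}(\omega)<4\gamma ns^2,\qquad s:=(\omega/\sqrt n)\wedge1,
\end{equation}
for one of at most $e^{3n}$ fixed values $\omega\ge1$.

If \eqref{eq:res} holds, at least half of the terms of $D_{J_1}(\omega)$ are at most $8\gamma s^2/\delta$. When $g$ is standard Gaussian, the phases $\omega\mu_ax_j(g)$ are independent Gaussian variables with standard deviation $\omega\mu_a/\sqrt n$. Their densities modulo $2\pi$ are at most $K/s$, with $K$ independent of $\gamma$. For small $\gamma$, the probability of \eqref{eq:res} is thus at most $2^n(K\sqrt{\gamma/\delta})^{\delta n/2}$. By a union bound and \eqref{eq:volume}, we can fix $\gamma$ so that $|\mathcal R_a|\le e^{-\Lambda n}$.

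With $c_0$ from \eqref{eq:char}, define
\[
\eta:=\tfrac1{10}\min\{c_0\gamma,\ \delta,\ \delta\log(1/p_+),\ c\},\qquad\rho_0:=e^{-6\eta n}\ge\rho,\qquad r:=\lfloor\eta n\rfloor .
\]
If $g\in\cD_{[n]}$ and $g_{C_a}\notin\mathcal R_a$, then \eqref{eq:char}, applied with $\omega=t/\sqrt n$, bounds the Fourier transform of $\nu_1$:
\begin{equation}\label{eq:decay}
|\widehat\nu_1(t)|\le e^{-10\eta n}\qquad\text{for }n\le|t|\le e^{2n}.
\end{equation}

\medskip\noindent
\emph{Step 2: a local limit theorem at the scale $\rho_0$.} Let $\chi$ be the characteristic function of $T(w,g)-d_a(g)$ under $\mathsf P_a$. We claim that, uniformly over $g\in\cD_{[n]}$ with $g_{C_a}\notin\mathcal R_a$,
\begin{equation}\label{eq:llt}
\int_{|t|\le n}\big|\chi(t)-e^{-\tau_a^2t^2/2}\big|\,dt\longrightarrow0 .
\end{equation}
The summands $\xi_jy_j$ are $O(n^{-1/2})$, and their variances add up to $\tau_a^2+O(n^{-1/2})$. So the integrand tends to zero for each fixed $t$, uniformly in $g$. By \eqref{eq:char}, $|\chi(\omega\sqrt n)|\le e^{-c_0D_{[n]}(\omega)}$. The inequality $\tor{t+t'}^2\ge\frac12\tor{t}^2-t'^2$ gives
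\begin{equation}\label{eq:Phi}
D_{[n]}(\omega)\ge\frac{\alpha_a\wedge(1-\alpha_a)}2\,n\Phi(\omega)-K\omega^2,\qquad\Phi(\omega):=\tor{\omega\mu_am_*}^2+\tor{\omega\Out m_*}^2 .
\end{equation}

Fix an integer $\Omega\ge1$. By \eqref{eq:irr}, the continuous function $\Phi$ vanishes only at the origin, near which it is a positive multiple of $\omega^2$. This is the only place where irrationality is used. It follows that $D_{[n]}(\omega)\ge c_\Omega n\omega^2$ for $|\omega|\le\Omega$ and large $n$, with $c_\Omega>0$. By dominated convergence, the part of \eqref{eq:llt} with $|t|\le\Omega\sqrt n$ tends to zero.

For $\Omega\le|\omega|\le\sqrt n$, we also have $D_{[n]}(\omega)\ge\gamma\omega^2$, because $g_{C_a}\notin\mathcal R_a$. Together with \eqref{eq:Phi}, this gives $c_0D_{[n]}(\omega)\ge c'(\omega^2+n\Phi(\omega))$, where $c'>0$ does not depend on $\Omega$. The integral of $\sqrt n\,e^{-c'n\Phi(\omega)}$ over any unit interval is at most $K$. Hence
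\[
\int_{\Omega\sqrt n\le|t|\le n}|\chi(t)|\,dt\le K\sum_{l\ge\Omega}e^{-c'l^2}.
\]
Letting $n\to\infty$ and then $\Omega\to\infty$ proves \eqref{eq:llt}.

Since $|\chi|\le|\widehat\nu_1|$, \eqref{eq:decay} yields $\int_{|t|>n}|\chi(t)|e^{-\rho_0^2t^2/2}dt\le Ke^{-10\eta n}/\rho_0+e^{-n^2}\to0$. For $|t|\le n$, the factor $e^{-\rho_0^2t^2/2}$ is exponentially close to one. By Fourier inversion, the law of $T(w,g)$ convolved with $\varphi_{\rho_0}$ has a density within $o(1)$ of $\varphi_{\tau_a}(\cdot-d_a(g))$. The law of $\langle\xi,y\rangle$ dominates $\nu_0*\nu_1*\nu_2$. By \eqref{eq:split}, it only remains to show that, outside the exceptional sets,
\begin{equation}\label{eq:goal}
\|u*\nu_2\|_\infty\longrightarrow0,\qquad\text{where }u:=\nu_0*\nu_1*(\varphi_\rho-\varphi_{\rho_0}).
\end{equation}

\medskip\noindent
\emph{Step 3: the set $\mathcal E_a$.} Let $F:=\{z\in\R:|u(z)|>e^{-\eta n}\}$. This set does not depend on $g_{J_2}$. Let $\mathcal E_a$ consist of the $g\in\cD_{[n]}$ for which at least one of the following holds:
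\begin{itemize}
\item[(E1)] $\nu_0([l\rho,(l+1)\rho))>e^{\eta n/2}\rho$ for some integer $l$ with $|l|\rho\le n$;
\item[(E2)] $|F|\le2e^{-17\eta n}$, and $\nu_2(z-F)>e^{-2\eta n}$ for some $z\in e^{-3n}\mathbb Z\cap[-n,n]$.
\end{itemize}
When $g$ is standard Gaussian, the $y_j$ are independent with densities at most $Kn$. We have $3^re^{-(c+2\delta)n}\le\rho$. By Lemma \ref{lem:moment} and Markov's inequality, (E1) has probability at most $e^{2n}(Kne^{-\eta n/2})^r$.

For (E2), condition on $g_{J_0\cup J_1}$, which fixes $F$. The atoms of $\pi_2$ have mass at most $e^{-10\eta n}$, and $3^r\le e^{2\eta n}$. If $|F|\le2e^{-17\eta n}$, Lemma \ref{lem:moment} bounds the conditional expectation of $\nu_2(z-F)^r$ by $e^{-7\eta nr}$. So (E2) has probability at most $e^{4n-5\eta nr}$. By \eqref{eq:volume}, $|\mathcal E_a|\le e^{-\theta n^2}$ with $\theta=\eta^2/4$.

\medskip\noindent
\emph{Step 4: proof of \eqref{eq:goal}.} Let $g\in\cD_{[n]}\setminus\mathcal E_a$ with $g_{C_a}\notin\mathcal R_a$. As (E1) fails, $\|\nu_0*\varphi_\rho\|_\infty\le Ke^{\eta n/2}\le e^{\eta n}$. Consequently, $\|u\|_\infty\le e^{\eta n}$ and $\|\nu_0*\varphi_\rho\|_2^2\le e^{\eta n}$.

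The Fourier transform of $u$ is that of $\nu_0*\varphi_\rho$ multiplied by
\[
\widehat\nu_1(t)\big(1-e^{-(\rho_0^2-\rho^2)t^2/2}\big).
\]
For $|t|\le n$, this factor has modulus at most $n^2\rho_0^2\le e^{-10\eta n}$. For $n\le|t|\le e^{2n}$, the same bound holds by \eqref{eq:decay}. Plancherel's identity gives $\|u\|_2^2\le2e^{-19\eta n}$, and hence $|F|\le2e^{-17\eta n}$.

As (E2) fails, every $z\in e^{-3n}\mathbb Z\cap[-n,n]$ satisfies
\[
|u*\nu_2(z)|\le e^{-\eta n}+\|u\|_\infty\,\nu_2(z-F)\le2e^{-\eta n}.
\]
The function $u*\nu_2$ is Lipschitz with constant $\rho^{-2}\le e^{2.2n}$. Outside $[-n,n]$, it is bounded by $\varphi_\rho(n/2)+\varphi_{\rho_0}(n/2)$. This proves \eqref{eq:goal}, uniformly in $g$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Expand the power as a sum over tuples $(\xi^1,\dots,\xi^r)$. For each tuple, let $R$ be the set of $l$ such that $\xi^l$ is not in the span of $\xi^1,\dots,\xi^{l-1}$. The vectors $(\xi^l)_{l\in R}$ are linearly independent and have integer entries, so one of their $|R|\times|R|$ minors has modulus at least one. Conditioning on the $y_j$ outside this minor and changing variables, we get
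\[
\Pb\big(\langle\xi^l,y\rangle\in F\text{ for all }l\big)\le(N|F|)^{|R|}.
\]
A subspace of dimension at most $r$ projects injectively onto some set of at most $r$ coordinates, so it contains at most $3^r$ points of $\{-1,0,1\}^J$. The tuples with a given $R$ therefore have total mass at most $(3^r\pi_*)^{r-|R|}$. Summing over $R\subset[r]$ gives the bound.
\end{proof}

\section{Community identifiability}\label{app:ident}

\begin{proof}[Proof of Lemma \ref{lem:chance}]
Fix $t>0$, and let $E$ be the event that the displayed difference exceeds $t$ in modulus. Let $\mathsf Q$ be the product of the laws of $\sigma$ and $Y$. Under $\mathsf Q$, the set $C_a$ is a uniform sample without replacement, independent of the $u_i$. Hoeffding's inequality, which is valid for such samples \cite[Section 6]{Hoe}, gives $\mathsf Q(E)\le4e^{-c_tn}$ for some $c_t>0$. By data processing, $\Pb(E)\log(1/\mathsf Q(E))\le\MI(\sigma;Y)+\log2$. Hence $\Pb(E)\to0$.
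\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ident}]
For (i), suppose that such an estimator exists. Fano's inequality, applied to each coordinate, gives $\Ent(C_a\mid Y)=o(n)$. Hence
\[
\Ent(\sigma\mid Y)\le o(n)+n\,\Ent\big(\sigma_1\mid Y_1,\one_{\{\sigma_1=a\}}\big).
\]
By lower semicontinuity, as in Appendix \ref{app:lower}, the upper limit of the last conditional entropy is at most $\Ent(\mathsf a\mid\mathsf g,\one_{\{\mathsf a=a\}})$. This is strictly less than $\Ent(\mathsf a\mid\mathsf g)$, since $\mathsf g$ does not determine whether $\mathsf a=a$. But Theorem \ref{thm:lower} gives $\Ent(\sigma\mid Y)/n\to\Ent(\mathsf a\mid\mathsf g)$, a contradiction.

For (ii), combine Theorem \ref{thm:lower} with Lemma \ref{lem:chance}, applied to $u_i=\one_{\{i\in\widehat C\}}$.

For (iii), relabel so that $h_1<h_2$ and take $c'\in(h_*,c)$. With high probability $\|Y-m\|_\infty\le e^{-c'n}$, so Theorem \ref{thm:upper} recovers $C_1$ and its complement. Fano's inequality then gives $\Ent(\sigma\mid Y)=o(n)$.
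\end{proof}

\section{Proof of the preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
We have $\|B_{SS}\|_\infty<1/2$, so the Neumann series gives the first bound. Let $\overline\mu$ be the largest intensity. For $l\ge1$, the entries of $B_{SS}^l$ are at most $2^{1-l}\overline\mu/n$ in modulus. Hence $|\log\det(I-B_{SS})|\le\sum_{l\ge1}|\mathrm{tr}\,B_{SS}^l|/l\le2\overline\mu$. Likewise, the entries of $(I_n-B)^{-1}-I_n$ are at most $2\overline\mu/n$ in modulus, which bounds both operator norms by $1+2\overline\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
The $b_i$ are independent and centered, with bounded fourth moments. For $i\in C_a$, they have variance $\tau_a^2$ and converge in law to $N(0,\tau_a^2)$. So their empirical measures converge as claimed, and $\|b\|_2^2/n\to\sum_a\alpha_a\tau_a^2<K_0^2$ in probability.

The entries of $\overline B$ are $O(1/n)$, so $\Ex\|\overline Bb\|_2^2\le K$. Together with \eqref{eq:Delta}, this gives $\|Bb\|_2=O_\Pb(1)$. Since $g^\rho-b=(I_n-B)^{-1}(Bb+\rho Z)$, Lemma \ref{lem:inverse} yields $\|g^\rho-b\|_2=O_\Pb(1)$. The two properties of $b$ established above therefore pass to $g^\rho$.

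Finally, $\|\overline Bg^\rho\|_2\le\|\overline Bb\|_2+K\|g^\rho-b\|_2=O_\Pb(1)$. The vector $\overline Bg^\rho$ equals $d_a(g^\rho)$ on $C_a$, so $d_a(g^\rho)=O_\Pb(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CO} J. Chevallier and G. Ost. Community detection for binary graphical models in high dimension. arXiv:2411.15627, 2024.

\bibitem{CFIOP} T. H. N. Coelho, D. Figueiredo, G. Iacobelli, G. Ost and C. C. Pinto. First and second order firing statistics of large neuronal networks with community structure. arXiv:2610.41706, 2026.

\bibitem{DE} P. Dupuis and R. S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{GKZ} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g} and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. arXiv:1910.10890, 2019.

\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

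\bibitem{HSW} X. Hu, Z. Song and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.

\bibitem{IN} R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. \emph{J. Cryptology} 9 (1996), 199--216.

\bibitem{JSS} V. Jain, A. Sah and M. Sawhney. Singularity of discrete random matrices. \emph{Geom. Funct. Anal.} 31 (2021), 1160--1218.

\bibitem{Katz} L. Katz. A new status index derived from sociometric analysis. \emph{Psychometrika} 18 (1953), 39--43.

\bibitem{Odl} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47 (1988), 124--133.

\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218 (2008), 600--633.

\bibitem{Tik} K. Tikhomirov. Singularity of random Bernoulli matrices. \emph{Ann. of Math.} 191 (2020), 593--634.

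\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
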